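# On the optimal acceleration of multi-step proximal and forward–backward schemes with repeated functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study maps $T$ made of finitely many proximal and gradient steps with fixed parameters, in which the same convex function may be used several times. The coefficients must satisfy a positivity condition. It holds for all compositions and convex combinations of proximal maps and of gradient steps with stepsize in $(0,2/L)$. For every such scheme we determine how fast $\|x-Tx\|$ can be reduced by a method that has access only to values of $T$. When a fixed point exists, the optimal worst-case order after $N$ evaluations is $N^{-\gamma}$. The exponent $\gamma\in(1,2]$ is found by merging equivalent stages and computing the angle of one matrix. An inertial algorithm with power-law memory attains this order and converges strongly. In infinite dimension no deterministic or randomized method has a better order. For the SP-forward–backward map, $\gamma=2$ for all relaxation parameters in $(0,1]$. If its three steps use different smooth terms, stepsize $1/L$ and relaxation $\beta$, then $\gamma=2-\frac2\pi\arctan\frac{\sqrt3}{3-2\beta}$.

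**MSC:** 47H10; 47J25; 65K05; 90C25; 90C60

**Keywords:** Fixed points; Forward–backward algorithms; SP-iteration; Inertial methods; Oracle complexity

## 1 Introduction

Let $\mathcal H$ be a real Hilbert space with identity operator $I$. Write $\Gamma_0(\mathcal H)$ for the proper lower semicontinuous convex functions on $\mathcal H$. Suppose that $\psi_1$ is convex with an $L$-Lipschitz gradient and that $\psi_2\in\Gamma_0(\mathcal H)$. The minimizers of $\Psi=\psi_1+\psi_2$ are the fixed points of the forward–backward operator
$$S_c=\operatorname{prox}_{c\psi_2}(I-c\nabla\psi_1),\qquad 0<c<2/L. \tag{1}$$

In 2009, Beck and Teboulle [5] showed that one extrapolation before each application of $S_{1/L}$ gives objective error $O(N^{-2})$. The iterates of their method, FISTA, converge weakly [6, 14], but not always strongly [11]. Lee, Park and Ryu [16] obtained the order $N^{-2}$ for the residual $\|x-S_{1/L}x\|$. For a general nonexpansive map the best residual order is only $N^{-1}$ [18, 21].

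A second line of work replaces the single step by several. One round of the SP-iteration of Phuengrattana and Suantai [22] applies the map
$$T=\big((1-\beta_3)I+\beta_3S^{(3)}\big)\big((1-\beta_2)I+\beta_2S^{(2)}\big)\big((1-\beta_1)I+\beta_1S^{(1)}\big) \tag{2}$$
with $S^{(1)}=S^{(2)}=S^{(3)}$. In 2022, Yatakoat, Suantai and Hanjing [25] took the $S^{(k)}$ to be operators of the form (1), possibly with three different stepsizes, and extrapolated once per round:
$$x_{n+1}=T_n\big(x_n+\alpha_n(x_n-x_{n-1})\big).$$
They proved weak convergence when $\sum\alpha_n<\infty$ and observed acceleration numerically, but gave no rate.

This raises the following question. *Given a multi-step map such as* (2), *how much acceleration can be obtained by extrapolating between its applications?*

The usual proofs of acceleration need an objective function, and a multi-step map need not have one [3, 8]. For linear maps, and locally for smooth ones, the attainable rate is governed by the location of the spectrum [1, 20]. Products of linear projections are studied in [2], and polynomial acceleration of alternating projections in [27]. We shall see that linear examples can give the wrong answer when a function is used more than once.

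We answer the question for every *admissible scheme* (Definition 3.1), with any pattern of repeated functions. To each scheme we attach a computable exponent $\gamma\in(1,2]$. Theorem 4.5 gives a strongly convergent method with residual $O(N^{-\gamma})$ after $N$ evaluations of $T$, provided that $T$ has a fixed point. Theorem 5.1 gives the matching lower bound in infinite dimension, for randomized methods as well. Section 6 computes the following cases.

| Map $T$ | Exponent $\gamma$ |
|---|---|
| SP, Ishikawa or Noor map built from the operators (1) of one pair $(\psi_1,\psi_2)$ | $2$ |
| SP map with three smooth terms, one regularizer, stepsize $1/L$ and relaxation $\beta\in(0,1]$ | $2-\frac2\pi\arctan\frac{\sqrt3}{3-2\beta}$ |
| Average, over at least two functions, of $k$ gradient steps of size $1/L$ | $1+\frac2{k+1}$ |
| Product of proximal maps along a word of least cyclic period $n\ge2$ | $1+\frac2n$ |

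In the third row the optimal order on quadratic functions is $N^{-2}$ for every $k$, so the obstruction is nonlinear.

Our setting has three restrictions. The parameters of the scheme are fixed, so linesearches are not covered. The method sees $Tx$ but not the intermediate stages. The constants depend on the scheme and are not optimized.

Several tools are borrowed. The merging of stages adapts the reducibility theory of Runge–Kutta methods of Hundsdorfer and Spijker [13]; see also [12, Sect. IV.12]. The stability proof uses multipliers of Zames–Falb type [26] and the homotopy argument of Megretski and Rantzer [19]. Such tools were applied to optimization in [17, 23]. The passage from distances to residuals is a form of recursive regularization [10, 15]. The lower bound uses a Markov inequality at a corner, in the spirit of Szegő [24], and a reduction to Krylov spaces as in [9, 20]. We prove the versions that we need.

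## 2 Preliminaries

For $\varphi\in\Gamma_0(\mathcal H)$ and $c>0$, we have $p=\operatorname{prox}_{c\varphi}x$ if and only if $(x-p)/c\in\partial\varphi(p)$. An operator $F$ is *$\nu$-cocoercive* if $\langle Fx-Fy,x-y\rangle\ge\nu\|Fx-Fy\|^2$ for all $x,y$.

Let $A:\mathcal H\to\mathcal H$ be monotone and continuous. A *regularization of $A$ with modulus* $\sigma>0$ is an operator
$$Fx=Ax+\sigma(x-\bar x),\qquad \bar x\in\mathcal H .$$
It is bijective and $F^{-1}$ is $\sigma^{-1}$-Lipschitz. We denote its zero by $x_F$.

**Lemma 2.1** ([4]). *For $\varphi\in\Gamma_0(\mathcal H)$ and $t>0$, let $\varphi^t(x)=\min_y\{\varphi(y)+\|x-y\|^2/(2t)\}$. Then $g=\nabla\varphi^t(x)$ if and only if $g\in\partial\varphi(x-tg)$. The functions $\varphi^{1/L}$ are exactly the convex functions with an $L$-Lipschitz gradient.*

**Lemma 2.2** ([4, 7]). *Let $A$ be monotone and continuous with $A^{-1}(0)\ne\emptyset$. The zero $s_\sigma$ of $x\mapsto Ax+\sigma(x-x_0)$ satisfies*
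$$\|s_\sigma-x_0\|^2+\|s_\sigma-x^*\|^2\le\|x_0-x^*\|^2\qquad\text{for all }x^*\in A^{-1}(0).$$
*As $\sigma\downarrow0$, it converges strongly to the projection of $x_0$ onto $A^{-1}(0)$.*

**Lemma 2.3.** *Let $F$ be $2\eta$-cocoercive with a zero $x^*$, and let $x_{n+1}=x_n-\eta Fx_n$. Then $\|x_n-x^*\|\le\|x_0-x^*\|$ and $\eta\sqrt n\,\|Fx_n\|\le\|x_0-x^*\|$.*

*Proof.* We have $\|x_{n+1}-x^*\|^2\le\|x_n-x^*\|^2-\eta^2\|Fx_n\|^2$. Moreover $\|Fx_n\|$ is nonincreasing, because $I-\eta F$ is nonexpansive. Sum over $n$. ∎

## 3 Multi-step schemes and their exponent

**Definition 3.1.** A *scheme* with $m$ stages consists of a real lower triangular $m\times m$ matrix $a$, weights $b\in(0,\infty)^m$, and labels $\ell(1),\dots,\ell(m)\in\{1,\dots,r\}$. Put $H=(b_ia_{ij})$. The scheme is *admissible* if
$$h^{\mathsf T}Hh>0\qquad\text{for all }h\in\mathbb R^m\setminus\{0\}.$$
An *instance* is a choice of $\varphi_1,\dots,\varphi_r\in\Gamma_0(\mathcal H)$. Its stage values at $x\in\mathcal H$ are defined by
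$$p_i=x-\sum_{j\le i}a_{ij}g_j,\qquad g_i\in\partial\varphi_{\ell(i)}(p_i),\qquad i=1,\dots,m, \tag{3}$$
and its map is
$$T=I-A,\qquad Ax=\sum_i b_ig_i .$$

Admissibility gives $a_{ii}>0$. Hence (3) has a unique solution $p(x),g(x)\in\mathcal H^m$, computed by $m$ proximal steps.

**Lemma 3.2.** *Form an expression by compositions and convex combinations from $I$, proximal maps, and gradient steps $I-c\nabla\psi$ with $0<c<2/L$, where $\psi$ is convex with an $L$-Lipschitz gradient. Assume that at least one step has positive weight. Assume also that each function occurs either only in proximal steps, or only in gradient steps with one bound $L$. Then the maps obtained as the functions vary are exactly the maps of the instances of one admissible scheme.*

*Proof.* We show by induction that $\mathcal Q(h)=2h^{\mathsf T}Hh-(b^{\mathsf T}h)^2$ is positive definite. The identity has no stages. The map $\operatorname{prox}_{c\varphi}$ has $a=b=c$ and $\mathcal Q(h)=c^2h^2$. By Lemma 2.1, a gradient step has $a=1/L$, $b=c$ and $\mathcal Q(h)=c(2/L-c)h^2$.

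A composition $T''T'$ has
$$a=\begin{pmatrix}a'&0\\ \mathbf 1b'^{\mathsf T}&a''\end{pmatrix},\qquad b=(b',b''),\qquad \mathcal Q(h',h'')=\mathcal Q'(h')+\mathcal Q''(h'').$$
For $0<t<1$, the map $tT'+(1-t)T''$ has $a=a'\oplus a''$ and $b=(tb',(1-t)b'')$. Here $\mathcal Q\ge t\mathcal Q'+(1-t)\mathcal Q''$ by convexity of the square. ∎

From now on an admissible scheme is fixed. The letter $C$, and the constants implied by $O(\cdot)$ and $\asymp$, depend only on the scheme unless we say otherwise. Let $\lambda_0>0$ be the least eigenvalue of $(H+H^{\mathsf T})/2$, and put $\eta=\frac18\min\{1,\lambda_0/|b|^2\}$.

**Lemma 3.3.** *Every instance satisfies*
$$\langle Ax-Ax',x-x'\rangle\ge\lambda_0\|g(x)-g(x')\|^2. \tag{4}$$
*Consequently $g$ and $p$ are $C$-Lipschitz, $A$ is $\lambda_0/|b|^2$-cocoercive, and every regularization with modulus at most $1$ is $2\eta$-cocoercive.*

*Proof.* Let $\Delta$ denote the difference between values at $x$ and $x'$. By (3), the left side of (4) equals
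$$\sum_i b_i\langle\Delta g_i,\Delta p_i\rangle+\sum_{i,j}H_{ij}\langle\Delta g_i,\Delta g_j\rangle .$$
The first sum is nonnegative, which proves (4). The other claims follow from $\|\Delta A\|\le|b|\,\|\Delta g\|$ and, for $\sigma\le1$, from $\|\Delta A+\sigma\Delta x\|^2\le2\|\Delta A\|^2+2\sigma\|\Delta x\|^2$. ∎

We next decide which stages with a common label should be merged. Let $\mathcal E$ be a partition of the stages such that the label is constant on each class. Put
$$V(\mathcal E)=\{h\in\mathbb R^m:\ h\text{ is constant on each class and } b^{\mathsf T}h=0\}.$$
We call $\mathcal E$ *invariant* if $ah$ is constant on each class for every $h\in V(\mathcal E)$.

For the inner product $(h,k)_b=\sum b_ih_ik_i$ we have the orthogonal decomposition
$$\mathbb R^m=\mathbb R\mathbf 1\oplus V(\mathcal E)\oplus V',$$
where $V'$ is the orthogonal complement of the class-constant vectors. Let $\Pi$ and $\Pi'$ be the projections onto $V(\mathcal E)$ and $V'$. They also act on $\mathcal H^m$.

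**Lemma 3.4.** *Let $\mathcal E$ be invariant. Let $x\in\mathcal H$, $g\in\mathcal H^m$ and $p=x\mathbf 1-ag$. Suppose that $\langle g_i-g_j,p_i-p_j\rangle\ge0$ whenever $\ell(i)=\ell(j)$. Then*
$$\|g-\Pi g\|\le C\Big\|\sum_i b_ig_i\Big\|.$$
*In particular, $\|g(x)-\Pi g(x)\|\le C\|Ax\|$ for every instance.*

*Proof.* Write $g=g^0\mathbf 1+\Pi g+g'$, where $g^0=\sum b_ig_i/\sum b_i$ and $g'=\Pi'g$. With $b_J=\sum_{i\in J}b_i$,
$$(g',p)_b=\sum_{J\in\mathcal E}\frac1{2b_J}\sum_{i,j\in J}b_ib_j\langle g_i-g_j,p_i-p_j\rangle\ge0 .$$
The vectors $x\mathbf 1$ and $a\Pi g$ are class-constant, hence orthogonal to $g'$. Therefore
$$\lambda_0\|g'\|^2\le(g',ag')_b\le-(g',a(g^0\mathbf 1))_b\le C\|g'\|\,\|g^0\| .\qquad∎$$

Call $g\in\mathbb R^m$ *ordered* if $b^{\mathsf T}g=0$ and, with $p=-ag$,
$$\operatorname{sgn}(g_i-g_j)=\operatorname{sgn}(p_i-p_j)\qquad\text{whenever }\ell(i)=\ell(j).$$
Let $\mathcal E(g)$ be the partition of the stages according to the value of the pair $(\ell(i),g_i)$.

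**Lemma 3.5.** *If $g$ is ordered, then every invariant partition refines $\mathcal E(g)$. There is an ordered vector $\bar g$ for which $\mathcal E_*=\mathcal E(\bar g)$ is invariant. Thus $\mathcal E_*$ is the coarsest invariant partition.*

*Proof.* The first claim is Lemma 3.4 with $\mathcal H=\mathbb R$ and $x=0$.

The zero vector is ordered. Choose an ordered $\bar g$ for which $\mathcal E(\bar g)$ has as many classes as possible. Suppose that this partition is not invariant, so that $\Pi'ah\ne0$ for some $h\in V(\mathcal E(\bar g))$.

By admissibility, the map $k\mapsto k+\Pi'ak$ is injective on $V'$, hence bijective. So there is a nonzero $k\in V'$ with $k=-\Pi'a(h+k)$. For $i,j$ in one class, the $i$th and $j$th entries of both $h+k$ and $-a(h+k)$ differ by $k_i-k_j$. These numbers are not all zero. Also $b^{\mathsf T}(h+k)=0$.

For small $t>0$, the vector $\bar g+t(h+k)$ keeps all strict inequalities between different classes. It is therefore ordered and has more classes than $\bar g$, a contradiction. ∎

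**Definition 3.6.** Let $V=V(\mathcal E_*)$. The *angle* and the *exponent* of the scheme are
$$\omega=\max\{|\arg(h^*Hh)|:\ 0\ne h\in V+\mathrm iV\},\qquad \gamma=2-\frac{2\omega}\pi,$$
with $\omega=0$ if $V=\{0\}$. Admissibility gives $\omega<\pi/2$, so $1<\gamma\le2$.

**Remark 3.7.** The partition $\mathcal E_*$ is found in at most $m$ rounds. Start from the partition by labels. In each round, separate $i$ from $j$ if $(ah)_i\ne(ah)_j$ for some $h$ in the current space $V(\mathcal E)$. By induction, every invariant partition refines each partition produced, and the last one is invariant.

## 4 An accelerated algorithm with power-law inertia

Put $\theta=\gamma-1\in(0,1]$, so that $\omega+\theta\pi/2=\pi/2$. The constant $\varepsilon\in(0,1]$ below depends only on the scheme and is fixed in Lemma 4.3.

> **Algorithm 1 (power-law inertia).** The input is a regularization $F$ with modulus $\sigma<1$, a point $u$ and an integer $N$. Put $\kappa=\sigma^{1/\gamma}$ and
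> $$K(z)=\sum_{j\ge0}k_jz^j=1+\varepsilon\big(1-(1-\kappa)z\big)^{-\theta}.$$
> Starting from $x_0=u$, compute
> $$y_n=Fx_n-(1-n/N)_+\,Fu,\qquad x_{n+1}=x_n-\eta\sum_{j=0}^nk_jy_{n-j}.$$
> Return $v=\frac1N\sum_{n=N}^{2N-1}x_n$.

The algorithm uses at most $2N$ evaluations of $T$. For $\theta=1$ its memory is geometric, as with ordinary inertia. In general $k_j\asymp j^{\theta-1}(1-\kappa)^j$ for $j\ge1$.

**Proposition 4.1.** *Put $\tau=1/(N\kappa)$. There are constants $c_0,C_0>0$, depending only on the scheme, such that $\tau+\kappa^\theta\le c_0$ implies*
$$\sigma\|v-x_F\|\le C_0\big[\tau^{1/4}\|Fu\|+\kappa^{\theta/4}(\|Fu\|+\|Au\|)\big]. \tag{5}$$

The term $\|Au\|$ appears because merged stages agree only up to the residual.

We prove the proposition through three lemmas. We take $c_0\le1/2$, so that $1/N\le\kappa\le1/2$.

Put $q=1-1/N$. A *signal* is a sequence $X=(X_n)_{n\in\mathbb Z}$ that vanishes for $n<0$ and has finite norm for the inner product $\langle X,X'\rangle=\sum q^{2n}\langle X_n,X'_n\rangle$. Put $(D_jX)_n=X_n-X_{n-j}$ and $D=D_1$.

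We evaluate $\hat X=\sum X_nz^n$ at $z=qe^{-\mathrm i\xi}$, $|\xi|\le\pi$, in the complexification of $\mathcal H$. The symbol $\int$ means $\frac1{2\pi}\int_{-\pi}^\pi d\xi$. Then $\langle X,X'\rangle=\int\operatorname{Re}\langle\hat X,\hat X'\rangle$, and
$$|1-z|\asymp N^{-1}+|\xi|,\qquad N^{-1}\|X\|\le\|DX\|\le2\|X\|. \tag{6}$$

Define the bilinear form
$$\mathcal M(U,X)=\cos\omega\,\langle U,DX\rangle+\sin\omega\sum_{j=1}^N\frac{q^{-j}}{\pi j^2}\langle D_jU,D_jX\rangle=\int\operatorname{Re}\langle M\hat X,\hat U\rangle,$$
where
$$M=(1-z)\cos\omega+\sin\omega\sum_{j=1}^N\frac{q^{-j}|1-z^j|^2}{\pi j^2}.$$
For $j\le N$ we have $q^{-j}|1-z^j|^2=2(1-\cos j\xi)+O(j^2/N^2)$. Also $\sum_{j\ge1}2(1-\cos j\xi)/(\pi j^2)=|\xi|-\xi^2/(2\pi)$. Hence
$$M=\mathrm i\xi\,e^{-\mathrm i\omega\operatorname{sgn}\xi}+O(\xi^2+N^{-1}),\qquad |M|\le C|1-z|,\qquad\operatorname{Re}M\ge0. \tag{7}$$

**Lemma 4.2.** *Let $X$ be a signal, $U_n=A(u+X_n)-Au$ and $Q=\langle DU,DX\rangle$. Then $Q\ge0$ and*
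$$\mathcal M(U,X)\ge-C\Big[Q+N^{-1}\langle U,X\rangle+\sqrt Q\,\big(\|U\|+\sqrt N\|Au\|\big)\Big].$$

*Proof.* Put $G_n=g(u+X_n)-g(u)$ and $P_n=p(u+X_n)-p(u)$. By Lemma 3.3 these are signals, and
$$\lambda_0\|DG\|^2\le Q,\qquad\lambda_0\|G\|^2\le\langle U,X\rangle. \tag{8}$$
Write $G^i,P^i$ for their components. By (3),
$$\mathcal M(U,X)=\sum_ib_i\mathcal M(G^i,P^i)+\sum_{i,j}H_{ij}\mathcal M(G^i,G^j). \tag{9}$$

The first sum is nonnegative. Indeed, monotonicity gives $\langle D_jG^i,D_jP^i\rangle\ge0$. Next put
$$\phi_n=\varphi_{\ell(i)}(p_i(u)+P^i_n)-\varphi_{\ell(i)}(p_i(u))-\langle g_i(u),P_n^i\rangle .$$
Convexity gives $0\le\phi_n\le\langle G^i_n,P^i_n\rangle$ and $\langle G_n^i,P_n^i-P_{n-1}^i\rangle\ge\phi_n-\phi_{n-1}$. Thus $\langle G^i,DP^i\rangle\ge(1-q^2)\sum q^{2n}\phi_n\ge0$.

In the second sum of (9), write $G=h+G'$, where $h=\Pi G$ and $\Pi$ belongs to $\mathcal E_*$. Apply Lemma 3.4 at $u+X_n$ and at $u$. Since $\sum_{n\ge0}q^{2n}\le N$, we get
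$$\|G'\|\le C(\|U\|+\sqrt N\|Au\|).$$
By (7), the terms that contain $G'$ are bounded in absolute value by $C\|G'\|\,\|DG\|$.

The remaining term is $\int\operatorname{Re}\big(M\sum H_{ij}\langle\hat h^j,\hat h^i\rangle\big)$. Expanding in an orthonormal basis shows that the inner sum lies in the sector $|\arg|\le\omega$. The leading term of $M$ in (7) has argument $\pm(\pi/2-\omega)$, so its contribution is nonnegative. The error term contributes at least $-C(\|DG\|^2+N^{-1}\|G\|^2)$. Now use (8). ∎

For a signal $e$, consider the recursion
$$X_0=0,\quad U_n=A(u+X_n)-Au,\quad y_n=U_n+\sigma X_n-e_n,\quad X_{n+1}=X_n-\eta\sum_{j=0}^nk_jy_{n-j}. \tag{10}$$
Algorithm 1 is the case $X_n=x_n-u$ and $e_n=-\min\{n/N,1\}Fu$ for $n\ge0$. Put $d=|1-(1-\kappa)z|$. Then
$$d\ge\operatorname{Re}(1-(1-\kappa)z)\ge\kappa,\quad d\asymp\kappa+|\xi|,\quad|K|\le Cd^{-\theta},\quad|1-z|\,|K-1|\le C\varepsilon. \tag{11}$$
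Finally, let
$$Y^2=\int d^{-\gamma}\|\hat y\|^2,\qquad W^2=\int d^{\gamma}\|\hat X\|^2 .$$

**Lemma 4.3.** *There are $\varepsilon$ and $c_0$, depending only on the scheme, with the following property. If $\tau+\kappa^\theta\le c_0$ and the solution $X$ of* (10) *is a signal, then*
$$\sigma Y^2\le C\big[(\tau+\kappa^\theta)N^2\|De\|^2+\kappa^\theta N\|Au\|^2\big], \tag{12}$$
$$\sigma^2\|X\|^2\le\sigma W^2\le C\big[N^2\|De\|^2+\kappa^\theta N\|Au\|^2\big]. \tag{13}$$

*Proof.* Until $\varepsilon$ is fixed, the constants do not depend on it. The recursion gives
$$(1-z)\hat X=-\eta zK\hat y. \tag{14}$$

*Step 1: the size of $X$.* We have $\langle U,X\rangle\ge0$ and
$$\langle U,X\rangle+\sigma\|X\|^2=\langle y+e,X\rangle\le YW+\|e\|\,\|X\|. \tag{15}$$
Hence $\sigma\|X\|^2\le2YW+\|e\|^2/\sigma$. For $|\xi|\le\kappa$ we have $d^\gamma\le C\sigma$. For $|\xi|>\kappa$, (11) and (14) give $\|\hat X\|\le Cd^{-\gamma}\|\hat y\|$. So $W^2\le C(\sigma\|X\|^2+Y^2)$. Combining these bounds, and using $d\ge\kappa$, we obtain
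$$\sigma^2\|X\|^2\le\sigma W^2\le C(\sigma Y^2+\|e\|^2). \tag{16}$$

*Step 2: the differences.* Put $Q_\sigma=Q+\sigma\|DX\|^2=\langle D(y+e),DX\rangle$. Cocoercivity gives $2\eta\|D(y+e)\|^2\le Q_\sigma$, so
$$\|Dy\|^2\le Q_\sigma/\eta+8\|e\|^2.$$
We have $-\operatorname{Re}\big((1-\bar z)z\big)\le\frac12|1-z|^2$. Thus (11) and (14) give
$$Q_\sigma\le\tfrac\eta2\|Dy\|^2+C\varepsilon\|y\|^2+2\|De\|\,\|X\| .$$
These two inequalities imply
$$Q+\|Dy\|^2\le C\big(\varepsilon\|y\|^2+\|e\|^2+\|De\|\,\|X\|\big). \tag{17}$$

*Step 3: an upper bound for $\mathcal M(y,X)$.* The argument of $1-(1-\kappa)z$ is $\phi\operatorname{sgn}\xi$, where $0\le\phi<\pi/2$ and $\cos\phi\ge\kappa/d$. By concavity of the sine,
$$\cos(\omega+\theta\phi)=\sin\big(\theta(\pi/2-\phi)\big)\ge\theta\cos\phi .$$
Therefore
$$\operatorname{Re}\big(e^{-\mathrm i\omega\operatorname{sgn}\xi}K\big)\ge\cos\omega+\varepsilon\theta\kappa\,d^{-\gamma}.$$
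By (7), $M=e^{-\mathrm i\omega\operatorname{sgn}\xi}(1-z)/z+O(|1-z|^2+N^{-1})$. By (11) and (14), $|1-z|^2\|\hat X\|\le(|1-z|+C\varepsilon)\|\hat y\|$. It follows that
$$\mathcal M(y,X)\le-\eta\cos\omega\,\|y\|^2-\eta\varepsilon\theta\kappa Y^2+C\big(\|y\|\,\|Dy\|+\varepsilon\|y\|^2+N^{-1}YW\big). \tag{18}$$

*Step 4: comparison with the lower bound.* By (7),
$$\mathcal M(y,X)\ge\mathcal M(U,X)-C\|De\|\,\|X\|.$$
Apply Lemma 4.2, using $\|U\|\le\|y\|+\sigma\|X\|+\|e\|$ together with (15) and (6). Compare the result with (18). Young's inequality, applied to $\sqrt Q\|y\|$ and $\|y\|\,\|Dy\|$, and then (17) give
$$\tfrac12\eta\cos\omega\,\|y\|^2+\eta\varepsilon\theta\kappa Y^2\le C_1\varepsilon\|y\|^2+C\Big[\frac{YW}N+\|De\|\,\|X\|+\sigma^2\|X\|^2+\|e\|^2+N\|Au\|^2\Big].$$
Fix $\varepsilon\in(0,1]$ with $C_1\varepsilon\le\frac12\eta\cos\omega$, and multiply by $\sigma/\kappa=\kappa^\theta$:
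$$\sigma Y^2\le C\Big[\tau\sigma YW+\tau N\|De\|\,\sigma\|X\|+\kappa^\theta\big(\sigma^2\|X\|^2+\|e\|^2+N\|Au\|^2\big)\Big].$$
By (16) and (6), the right side is at most
$$C(\tau+\kappa^\theta)\big(\sigma Y^2+N^2\|De\|^2\big)+C\kappa^\theta N\|Au\|^2 .$$
For small $c_0$ this proves (12). Then (16) gives (13). ∎

**Lemma 4.4.** *If $\tau+\kappa^\theta\le c_0$, the solution of* (10) *is a signal for every instance and every signal $e$.*

*Proof.* Fix $u,\sigma,N$. Call the operator $A$ of an instance *stable* if the conclusion holds for all $e$. By (13), a stable operator satisfies
$$\|X\|\le\Gamma(\|e\|+\|Au\|),$$
where $\Gamma$ depends only on the scheme, $\sigma$ and $N$.

*The operator $A=0$, given by the zero functions, is stable.* It suffices to show that $1-z+\eta\sigma zK(z)$ has no zero in the closed unit disc. There $|K|\le2\kappa^{-\theta}$, so a zero would satisfy $|1-z|\le2\eta\kappa\le\kappa/4$. Both $z$ and $K(z)$ would then have argument at most $\arcsin\frac14$ in absolute value. Hence $\operatorname{Re}(zK)>0$. Since $\operatorname{Re}(1-z)\ge0$, this is impossible.

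*Stability survives small perturbations.* Let $A$ be stable, and let $A'$ be the operator of another instance with
$$\sup_x\Big(\|A'x-Ax\|-\frac{\|x-u\|}{2\Gamma}\Big)<\infty. \tag{19}$$
Let $X$ solve (10) for $A'$. Up to time $n$, it also solves (10) for $A$ with the input
$$e_k+(A-A')(u+X_k)-(A-A')u\qquad(0\le k\le n),$$
which we extend by zero. Therefore $\|X\mathbf 1_{[0,n]}\|\le\frac12\|X\mathbf 1_{[0,n]}\|+C'$, with $C'$ independent of $n$. So $A'$ is stable.

*Every instance is reached from $0$ in finitely many such steps.* For $t\ge0$, let $A_t$ and $g^t$ belong to the functions $\varphi_k^t$, where $\varphi_k^0=\varphi_k$. By Lemma 2.1, $g^t$ solves (3) for the original functions and the matrix $a+tI$. Monotonicity gives
$$(\lambda_0+t\min b_i)\,\|g^t(x)-g^s(x)\|\le(\max b_i)\,|t-s|\,\|g^s(x)\| .$$
Taking $s=0$ shows that $\|g^t(x)\|\le C\|g(x)\|$ for all $t$. Hence
$$\|A_tx-A_sx\|\le C|t-s|\,(\|x-u\|+\|g(u)\|).$$
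By Lemma 3.3 for $a+tI$, the Lipschitz constant of $A_t$ tends to $0$ as $t\to\infty$. So (19) shows that $A_t$ is stable for large $t$. Finitely many further uses of (19) bring $t$ down to $0$. ∎

*Proof of Proposition 4.1.* By Lemma 4.4, the bounds (12) and (13) apply, and $N^2\|De\|^2\le N\|Fu\|^2$.

Define a signal $s$ by $F(u+s_n)=(1-n/N)_+Fu$ for $n\ge0$. Then $s_0=0$, $u+s_n=x_F$ for $n\ge N$, and $\|s_n-s_{n-1}\|\le\|Fu\|/(N\sigma)$. Put $W_s^2=\int d^\gamma\|\hat s\|^2$. Since
$$d^\gamma\le\sigma(d/\kappa)^2\le C\sigma(1+\kappa^{-2}|1-z|^2),$$
we have $\sigma W_s^2\le CN\|Fu\|^2$.

Now $y_n=F(u+X_n)-F(u+s_n)$, so strong monotonicity gives
$$\sigma\|X-s\|^2\le\langle y,X-s\rangle\le Y(W+W_s).$$
For $n<2N$ we have $q^{2n}\ge4^{-4}$, and hence $N\|v-x_F\|^2\le C\|X-s\|^2$. Altogether,
$$\sigma^4\|v-x_F\|^4\le C\big[(\tau+\kappa^\theta)\|Fu\|^2+\kappa^\theta\|Au\|^2\big]\big[\|Fu\|^2+\kappa^\theta\|Au\|^2\big].$$
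The right side is at most $C[\tau\|Fu\|^4+\kappa^\theta(\|Fu\|+\|Au\|)^4]$, which proves (5). ∎

Algorithm 1 turns a small residual into a small distance. The next algorithm uses it recursively to produce small residuals. Put
$$B=2^{36\gamma/\theta},\qquad\mu_k=B^{-k},\qquad\delta=\frac1{24B^2},\qquad\Theta=\max\{2/c_0,(C_0/\delta)^4\},$$
and fix an integer $j_0$ with $2^{j_0}\ge\max\{28,\,112B^2C_0,\,2/c_0\}$.

> **Algorithm 2.** Let $j\ge j_0$ and $j\le k\le8j$. For a regularization $F$ with modulus at most $6\mu_k$, define $\mathcal P^j_k(F,x)$ recursively.
>
> * $\mathcal P_j^j(F,x)$ is the result of $\lceil(\eta\mu_j)^{-2}\rceil$ applications of $I-\eta F$ to $x$.
> * For $\mathcal P^j_{k+1}(F,x)$, put $F'=F+\mu_{k+1}(\,\cdot-x)$ and let $\sigma'$ be its modulus. Compute $u=\mathcal P^j_k(F,x)$. Let $v$ be the output of Algorithm 1 for $F'$, $u$ and $N=\lceil\Theta\sigma'^{-1/\gamma}\rceil$. Return $\mathcal P_k^j(F',v)$.
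>
> Given $x_0$, put $w_{j_0-1}=x_0$ and compute
> $$w_j=\mathcal P^j_{8j}\big(A+6\mu_{8j}(\,\cdot-x_0),\,w_{j-1}\big),\qquad j\ge j_0 .$$

**Theorem 4.5.** *Let $T$ be the map of an instance of an admissible scheme with exponent $\gamma$. Suppose that $\operatorname{Fix}T\ne\emptyset$, and put $R=\operatorname{dist}(x_0,\operatorname{Fix}T)$. Let $\tilde x_N$ be the last point $w_j$ that Algorithm 2 has produced after $N\ge1$ evaluations of $T$. Then the following statements hold:*

(i) $\|\tilde x_N-T\tilde x_N\|\le CRN^{-\gamma}$ *and* $\|\tilde x_N-x_0\|\le4R$.

(ii) $\tilde x_N$ *converges strongly to the projection of $x_0$ onto* $\operatorname{Fix}T$.

*Proof.* Fix $j\ge j_0$ and put $\epsilon_k=2^{k-9j}$, so that $2^{-8j}\le\epsilon_k\le2^{-j}$. We claim that $w=\mathcal P_k^j(F,x)$ satisfies
$$\|Fw\|+\mu_k\|w-x\|\le3\mu_k\|x-x_F\|+\epsilon_k\|Ax_F\|. \tag{20}$$
For $k=j$ this follows from Lemma 2.3.

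Assume (20) for $k$ and consider $w=\mathcal P^j_{k+1}(F,x)$. Write
$$\mu=\mu_{k+1},\qquad\rho=\|x-x_F\|,\qquad\alpha=\|Ax_F\|,\qquad x'=x_{F'}.$$
Lemma 2.2, applied to $F$, gives $\|x'-x\|\le\rho$ and $\|x'-x_F\|\le\rho$. The modulus $\sigma$ of $F$ is at most $6\mu$, and $Ay=Ax_F+Fy-\sigma(y-x_F)$ for all $y$. Together with (20) for $u$, this yields
$$\|Ax'\|\le\alpha+7\mu\rho,\qquad\|F'u\|\le3B\mu\rho+\epsilon_k\alpha,\qquad\|F'u\|+\|Au\|\le7B\mu\rho+3\alpha .$$

We have $\mu\le\sigma'\le7\mu\le\mu_j$. So in the call of Algorithm 1, $\kappa^{\theta/4}\le2^{-9j}$ and $\tau\le1/\Theta$. With $\zeta=C_02^{-9j}$, Proposition 4.1 gives
$$\mu\|v-x'\|\le\delta(3B\mu\rho+\epsilon_k\alpha)+\zeta(7B\mu\rho+3\alpha).$$
Applying (20) to the last call, we get
$$\begin{aligned}\|Fw\|+\mu\|w-x\|&\le\|F'w\|+2\mu\|w-v\|+2\mu\|v-x'\|+2\mu\rho\\&\le4B\mu\|v-x'\|+\epsilon_k(\alpha+7\mu\rho)+2\mu\rho\\&\le(2+7\epsilon_k+12B^2\delta+28B^2\zeta)\,\mu\rho+\big((1+4B\delta)\epsilon_k+12B\zeta\big)\alpha .\end{aligned}$$
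By the choice of $\delta$ and $j_0$, the two coefficients are at most $3$ and $2\epsilon_k=\epsilon_{k+1}$. This proves (20).

Let $n_k$ be the largest number of evaluations used by $\mathcal P_k^j$. Then $n_j\le CB^{2j}$ and $n_{k+1}\le2n_k+CB^{(k+1)/\gamma}$. Since $B^{1/\gamma}\ge4$ and $2^7B^2\le B^{8/\gamma}$, we get $n_{8j}\le CB^{8j/\gamma}$. Hence $w_j$ is available after at most $CB^{8j/\gamma}$ evaluations in total.

Put $\sigma_j=6\mu_{8j}$ and $F_j=A+\sigma_j(\,\cdot-x_0)$. Let $s_j$ be the zero of $F_j$, and put $d_j=\|F_jw_j\|/\sigma_j$, so that $\|w_j-s_j\|\le d_j$. Lemma 2.2 gives $\|s_j-x_0\|\le R$ and $\|As_j\|\le\sigma_jR$. By (20), $d_{j_0}\le R$ and
$$d_j\le\tfrac12d_{j-1}+\tfrac12\|s_j-s_{j-1}\|+2^{-j}R\qquad(j>j_0). \tag{21}$$
It follows that $d_j\le3R$, $\|w_j-x_0\|\le4R$ and $\|Aw_j\|\le7\sigma_jR$.

If $\tilde x_N=w_j$ with $j\ge j_0$, then $N\le CB^{8(j+1)/\gamma}$, so $\sigma_j\le CN^{-\gamma}$. If no such point has been produced, then $N\le C$ and $\|Ax_0\|\le CR$. This proves (i).

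By Lemma 2.2, $s_j$ converges to the projection of $x_0$ onto $\operatorname{Fix}T$. Then (21) gives $d_j\to0$, which proves (ii). ∎

## 5 Optimality of the exponent

A *method with $N$ evaluations* knows the scheme and $x_0$. It chooses points $x^0,\dots,x^N\in\mathcal H$, where $x^n$ is a measurable function of a random seed and of $Tx^0,\dots,Tx^{n-1}$. Its output is $x^N$. This includes every inertial rule, with any amount of memory and with adaptively chosen coefficients.

**Theorem 5.1.** *Let $\mathcal H$ be infinite-dimensional, and fix an admissible scheme with exponent $\gamma$. For every $N\ge1$ and every method with $N$ evaluations, there is an instance with $\operatorname{dist}(x_0,\operatorname{Fix}T)\le1$ such that*
$$\|x^N-Tx^N\|\ge C^{-1}N^{-\gamma}$$
*with probability at least $1/2$.*

We first allow a separate function for each class of $\mathcal E_*$. Afterwards we join the functions that have a common label.

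**Lemma 5.2.** *For every $N\ge1$ there are a Euclidean space $E$, a unit vector $e_0\in E$ and functions $f_J\in\Gamma_0(E)$, $J\in\mathcal E_*$, with the following properties. If stage $i\in J$ uses $f_J$, the resulting operator $A_0$ is linear, and*
$$\|A_0\,\chi(A_0)e_0\|\ge C^{-1}N^{-\gamma} \tag{22}$$
*for all real polynomials $\chi$ with $\deg\chi\le N$ and $\chi(0)=1$. If $\omega=0$, all $f_J$ are equal. If $\omega>0$, they are indicator functions of subspaces.*

*Proof. Step 1: an arc of eigenvalues.* We regard $\mathbb C^2$ as $\mathbb R^4$ and let $s\ge0$ be small. If $\omega=0$, use $\frac s2\|\cdot\|^2$ at every stage. Then $A$ is multiplication by the real number $\lambda(s)=s\,b^{\mathsf T}(I+sa)^{-1}\mathbf 1$, and $\lambda'(0)>0$.

If $\omega>0$, choose $h\in V+\mathrm iV$ with $\arg(h^*Hh)=-\omega$. The vector $u=ah$ is class-constant by invariance. At stage $i$ use the indicator function of
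$$\{p\in\mathbb C^2:\ \sqrt s\,u_ip^{(1)}+p^{(2)}=0\}.$$
The orthogonal complement of this subspace is $\mathbb C(\sqrt s\,\bar u_i,1)$. Try $x=(1,\sqrt s\,t)$ and $g_i=\sqrt s\,k_i(\sqrt s\,\bar u_i,1)$. Then (3) and $Ax=\lambda x$ hold provided that
$$u_i+t=\sum_ja_{ij}k_j(1+su_i\bar u_j),\qquad\sum_ib_ik_i=\lambda t,\qquad\lambda=s\sum_ib_ik_i\bar u_i .$$
Eliminate $\lambda$ by the last equation. At $s=0$ the system has the solution $(k,t)=(h,0)$. Its linearization there is invertible, because $ak=t\mathbf 1$ and $b^{\mathsf T}k=0$ imply $k^*Hk=0$, and so $k=0$ and $t=0$. The implicit function theorem gives an analytic eigenvalue
$$\lambda(s)=s\,\overline{h^*Hh}+O(s^2).$$

In both cases the eigenvalues cover an arc
$$\Sigma=\{\rho e^{\mathrm i\vartheta(\rho)}:0\le\rho\le\rho_0\},$$
where $\vartheta$ is continuous and $\vartheta(\rho)=\omega+O(\rho)$. We take $\rho_0\le1$ small, so that $0\le\vartheta\le\omega'<\pi/2$.

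*Step 2: a Markov inequality.* Let $\Phi$ be a nonzero real polynomial of degree at most $n$ with $|\Phi|\le1$ on $\Sigma$, and hence on $\bar\Sigma$. We claim that
$$|\Phi'(0)|\le Cn^\gamma. \tag{23}$$
Interpolate at the points of $\Sigma$ of modulus $j\rho_0/n$, $0\le j\le n$. For $|z|\le\rho_0$, Lagrange's formula gives
$$|\Phi(z)|\le\sum_{j=0}^n\frac{(2n)^n}{j!\,(n-j)!}\le(4e)^n .$$
So the subharmonic function $\Upsilon=\frac1n\log|\Phi|$ is at most $3$ on this disc and at most $0$ on $\Sigma\cup\bar\Sigma$.

In the part of the disc where $|\arg z|<\vartheta(|z|)$, the maximum principle gives $\Upsilon\le C\operatorname{Re}z$.

In the other part, write $z=\rho e^{\mathrm i\phi}$ with $\vartheta(\rho)<\phi<2\pi-\vartheta(\rho)$, and put $w=\rho^{1/\gamma}e^{\mathrm i(\phi-\pi)/\gamma}$. Then $|\arg w|\le\pi/2+C|w|$. If $\rho_0$ is small enough,
$$\operatorname{Re}(w-w^{3/2})\ge\tfrac14|w|^{3/2}.$$
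Indeed, for $|\arg w|\le5\pi/12$ the term $\operatorname{Re}w$ dominates. Otherwise $-\operatorname{Re}w^{3/2}\ge\cos(3\pi/8)|w|^{3/2}$ and $\operatorname{Re}w\ge-C|w|^2$. The maximum principle now gives $\Upsilon\le C\operatorname{Re}(w-w^{3/2})$ in this part.

Thus $|\Phi(z)|\le\exp(Cn|z|^{1/\gamma})$ on the disc. Cauchy's estimate on the circle $|z|=\rho_0n^{-\gamma}$ proves (23).

*Step 3: one vector for all polynomials.* By (23), $\max_{\Sigma}|\lambda\chi(\lambda)|\ge C^{-1}N^{-\gamma}$ for all $\chi$ as in the statement. The integral $\int_\Sigma|\lambda\chi(\lambda)|^2d\nu$ is convex and continuous in $\chi$. It is affine and continuous in $\nu$ on the weak* compact set of probability measures on $\Sigma$. By the minimax theorem, there is one $\nu$ for which it is at least $C^{-2}N^{-2\gamma}$ for all $\chi$.

Only finitely many moments of $\nu$ matter. By Carathéodory's theorem we may therefore take $\nu=\sum\nu_l\delta_{\lambda_l}$ with finite support. Take the direct sum of the corresponding examples from Step 1, and let $e_0=\bigoplus\sqrt{\nu_l}\,e_l$, where $e_l$ is a unit eigenvector for $\lambda_l$. ∎

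*Proof of Theorem 5.1.* By translation we may assume that $x_0=0$.

*Step 1: a random rotation.* Identify $\mathbf E=E\otimes\mathbb R^d$, with $d$ large, with a subspace of $\mathcal H$. Fix a unit vector $f\in\mathbb R^d$, and put $\mathbf A=A_0\otimes I$ and $\mathbf e=e_0\otimes f$. Let $\mathsf O$ be a uniformly distributed orthogonal map of $\mathbf E$. Take direct sums of $d$ copies of the $f_J$ and compose them with $x\mapsto\mathsf O^{\mathsf T}P_{\mathbf E}x-\mathbf e$. This gives the operator
$$A_{\mathsf O}x=\mathsf O\mathbf A(\mathsf O^{\mathsf T}P_{\mathbf E}x-\mathbf e),$$
which vanishes at the unit vector $\mathsf O\mathbf e$.

Run the method on $I-A_{\mathsf O}$. Put $y^n=\mathsf O^{\mathsf T}P_{\mathbf E}x^n$ and
$$L_n=\operatorname{span}\{y^k,\ \mathbf A(y^k-\mathbf e):k<n\}.$$
Reveal $\mathsf O$ successively on these vectors. The seed and the data revealed before step $n$ determine $x^n$. Given them, $\mathsf O$ is uniform among the orthogonal maps with the revealed restriction to $L_n$. So the component of $y^n$ orthogonal to $L_n$, if nonzero, has a uniformly distributed direction.

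We can therefore realize the process with independent standard Gaussian vectors $\Xi_0,\dots,\Xi_N\in\mathbf E$ such that $y^n\in L_n+\mathbb R\Xi_n$. View these vectors as matrices with $d$ columns, and let $\mathcal R\subset\mathbb R^d$ be the span of all their rows. The space $E\otimes\mathcal R$ contains every $\Xi_n$ and is invariant under $\mathbf A$. By induction,
$$y^n\in\operatorname{span}\{\mathbf A\mathbf e,\dots,\mathbf A^n\mathbf e\}+E\otimes\mathcal R .$$
Project $\mathbf A(y^N-\mathbf e)$ onto $E\otimes\mathcal R^\perp$ and use (22). This gives
$$\|A_{\mathsf O}x^N\|\ge C^{-1}N^{-\gamma}\,\|f-P_{\mathcal R}f\| .$$
The law of $\mathcal R$ is rotation invariant, so the mean of $\|P_{\mathcal R}f\|^2$ is at most $(N+1)\dim E/d$. For large $d$ we obtain
$$\|A_{\mathsf O}x^N\|\ge(2C)^{-1}N^{-\gamma} \tag{24}$$
with probability at least $3/4$. Fix an $\mathsf O$ for which (24) holds with probability at least $3/4$ over the seed.

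If $\omega=0$, all stages use the same function, and the proof is complete. Assume that $\omega>0$.

*Step 2: joining the functions.* Choose a ball $\mathcal B$ that contains $\mathsf O\mathbf e$ and, with probability at least $3/4$, all of $x^0,\dots,x^N$. It suffices to construct an instance with $A=A_{\mathsf O}$ on $\mathcal B$.

Take a unit vector $e\perp\mathbf E$. The functions that define $A_{\mathsf O}$ are indicators of closed affine subspaces $Z_J$ with $Z_J+\mathbb Re=Z_J$. Their stage values $p_i(x),g_i(x)$ are bounded on $\mathcal B$, say by $\Lambda_0$.

Let $\bar g$ be the vector of Lemma 3.5 and put $\bar p=-a\bar g$. Both vectors are class-constant. For the classes $J$ with a given label, the pairs $(\bar p_J,\bar g_J)$ are distinct and strictly increasing in both coordinates. They therefore lie on the graph of the derivative of a strictly convex differentiable function on $\mathbb R$. Let $t_J$ be the tangent line of this function at $\bar p_J$. It has slope $\bar g_J$, and
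$$t_J(\bar p_J)>t_{J'}(\bar p_J)\qquad\text{for every other class $J'$ with the same label}. \tag{25}$$
For $\Lambda\ge1$ and each label $k$ that occurs, define
$$\varphi_k(x)=\max_{J\text{ with label }k}\Big\{\Lambda_0\operatorname{dist}(x,Z_J)+\Lambda^2\,t_J\big(\langle x,e\rangle/\Lambda\big)\Big\}.$$

For $x\in\mathcal B$ and $i\in J$, put
$$p_i'=p_i(x)+\Lambda\bar p_Je,\qquad g_i'=g_i(x)+\Lambda\bar g_Je .$$
At $p_i'$, the term indexed by $J'$ differs from $\Lambda^2t_{J'}(\bar p_J)$ by at most $C'\Lambda$, where $C'$ does not depend on $x\in\mathcal B$ or on $\Lambda$. By (25), the term indexed by $J$ attains the maximum when $\Lambda$ is large.

The point $p_i'$ lies in $Z_J$, and $g_i(x)$ is normal to $Z_J$ with norm at most $\Lambda_0$. So $g_i'$ is a subgradient of that term, and hence $g_i'\in\partial\varphi_{\ell(i)}(p_i')$. Moreover $p'=x\mathbf 1-ag'$. Thus $p',g'$ are the stage values of the new instance at $x$. Since $b^{\mathsf T}\bar g=0$, we conclude that $Ax=A_{\mathsf O}x$. ∎

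## 6 Applications to SP-type and other multi-step maps

All maps in this section come from admissible schemes by Lemma 3.2. Theorems 4.5 and 5.1 therefore apply, and it remains to compute $\gamma$. We begin with the maps of [25], with their parameters held fixed.

**Corollary 6.1.** *Let $T$ be formed by compositions and convex combinations from $I$ and operators* (1) *of one pair $(\psi_1,\psi_2)$, with at least one such operator of positive weight. The stepsizes may differ. Then $\gamma=2$ and $\operatorname{Fix}T=\operatorname{Argmin}\Psi$. If this set is nonempty, Algorithm 2 converges strongly to a minimizer and*
$$\Psi(S_c\tilde x_N)-\min\Psi\le CR^2N^{-2},$$
*where $S_c$ is the first operator evaluated in $T$.*

*Proof.* The stages come in gradient–proximal pairs with equal weights. For the partition by labels, $V(\mathcal E)$ is spanned by the vector $h$ that equals $1$ at gradient stages and $-1$ at proximal stages. Each completed pair contributes zero to later stages. So $ah$ equals $1/L$ at gradient stages and $0$ at proximal stages. The partition by labels is therefore invariant. Hence $\dim V=1$ and $\omega=0$.

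Since $h_1+h_2=0$, Lemma 3.4 gives
$$\|x-S_cx\|=c\|g_1+g_2\|\le C\|Ax\| .$$
Thus $\operatorname{Fix}T\subset\operatorname{Argmin}\Psi$, and the reverse inclusion is clear. The subgradient $\nabla\psi_1(S_cx)+g_2\in\partial\Psi(S_cx)$ has norm at most $(L+1/c)\|x-S_cx\|$. For a minimizer $x^*$ we get $\Psi(S_cx)-\min\Psi\le C\|Ax\|\,\|x-x^*\|$. Now apply Theorem 4.5. ∎

More generally, the choice among the classical multi-step iterations does not affect the optimal order.

**Corollary 6.2.** *Let $S$ be an expression as in Lemma 3.2. Let $T$ be formed from $I$ and $S$ by compositions and convex combinations, with at least one copy of $S$ of positive weight. Then $T$ and $S$ have the same exponent. This applies to the Mann, Ishikawa, Noor and SP maps of $S$.*

*Proof.* The stages of $T$ are copies of those of $S$. In each copy the weights are a positive multiple of the weights of $S$. Join the corresponding classes of the coarsest invariant partition of $S$ across all copies.

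A class-constant vector has zero weighted sum exactly when it has zero weighted sum in each copy. In that case $a$ acts on each copy as the matrix of $S$ does. So the partition is invariant, and its quadratic form is a positive multiple of that of $S$. Repeating $\bar g$ in each copy gives an ordered vector with this partition. By Lemma 3.5 it is the coarsest invariant one. ∎

For the remaining examples we use a Fourier identity. If $h\in\mathbb C^n$ has zero sum and $h_j=n^{-1/2}\sum_{l=1}^{n-1}\tilde h_le^{2\pi\mathrm ijl/n}$, then summing geometric series gives
$$\sum_{j<i}\bar h_ih_j=-\frac12\sum_{l=1}^{n-1}\Big(1+\mathrm i\cot\frac{\pi l}n\Big)|\tilde h_l|^2. \tag{26}$$

**Corollary 6.3.** *In* (2), *let $\beta_1=\beta_2=\beta_3=\beta\in(0,1]$ and $S^{(k)}=\operatorname{prox}_{\psi_2/L}(I-\frac1L\nabla\psi_{1,k})$. Here the $\psi_{1,k}$ are three arbitrary convex functions with $L$-Lipschitz gradients, and $\psi_2\in\Gamma_0(\mathcal H)$. Then*
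$$\gamma=2-\frac2\pi\arctan\frac{\sqrt3}{3-2\beta}\ \in\ \Big[\frac43,\frac53\Big).$$

*Proof.* Normalize $L=1$. Let $h$ equal $1,1,-2$ at the gradient stages and $0$ at the proximal stages. It belongs to $V$. At the proximal stages, $ah$ takes the distinct values $1$, $1+\beta$ and $2\beta-2$. Hence no stages are merged.

Write the two entries of the $k$th pair of a vector $h\in V+\mathrm iV$ as $s_k/2+d_k$ and $s_k/2-d_k$, where $\sum s_k=0$. Then
$$\beta^{-1}h^*Hh=\sum_k\Big(\tfrac34|s_k|^2+|d_k|^2-\mathrm i\operatorname{Im}(\bar d_ks_k)\Big)+\beta\sum_{j<k}\bar s_ks_j .$$
By (26) with $n=3$, this form splits over the Fourier modes, and
$$\tan\omega=\max_{t\ge0}\frac{t+\beta/(2\sqrt3)}{t^2+3/4-\beta/2}.$$
Put $t_*=\sqrt3/(3-2\beta)$. Multiplying the denominator by $t_*$ and subtracting the numerator gives $t_*\big(t-1/(2t_*)\big)^2$. So $\tan\omega=t_*$. ∎

**Corollary 6.4.** *Let $T=\operatorname{prox}_{\varphi_{\ell(m)}}\cdots\operatorname{prox}_{\varphi_{\ell(1)}}$, where the $\varphi_k$ range over $\Gamma_0(\mathcal H)$. Let $n$ be the least period of the cyclic word $\ell(1)\dots\ell(m)$. Then $\gamma=1+2/n$ if $n\ge2$, and $\gamma=2$ if $n=1$.*

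*Proof.* Here $b=\mathbf 1$ and $(ah)_i=h_1+\dots+h_i$. The residue classes modulo $n$ form an invariant partition. We show that $\mathcal E_*$ has at least $n$ classes, so that the two partitions coincide.

Extend the indices periodically. If $i<j$ lie in one class of $\mathcal E_*$, then $\sum_{i<k\le j}h_k=0$ for all $h\in V$. So the classes occur in $(i,j]$ in proportion to their sizes, and in particular all of them occur.

Choose such a pair with $t=j-i$ minimal. Any $t$ consecutive indices lie in different classes, so there are exactly $t$ classes. The sequence of classes is then $t$-periodic, and so is the word. Hence $t\ge n$.

For $n=1$ we get $V=\{0\}$. For $n\ge2$, (26) shows that the form on $V+\mathrm iV$ is a positive multiple of $\sum_l(1-\mathrm i\cot(\pi l/n))|\tilde h_l|^2$. Its angle is $\pi/2-\pi/n$. ∎

**Corollary 6.5.** *Let $r\ge2$, $k\ge1$ and $T=\frac1r\sum_{l=1}^r(I-\frac1L\nabla f_l)^k$, where the $f_l$ range over the convex functions with $L$-Lipschitz gradients. Then $\gamma=1+2/(k+1)$.*

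*Proof.* Normalize $L=1$. The matrix $a$ has $r$ diagonal blocks, each lower triangular with entries $1$, and the weights are equal. Let $h$ equal $1$ on one block, $-1$ on another and $0$ elsewhere. Then $ah$ equals $1,\dots,k$ on the first of these blocks. So no stages are merged.

The form is a sum of block forms, and $V+\mathrm iV$ contains every vector $(h,-h,0,\dots,0)$. Hence $\omega$ is the angle of $\sum_{j\le i\le k}\bar h_ih_j$ on all of $\mathbb C^k$. Appending $h_{k+1}=-\sum_{j\le k}h_j$ does not change the value of this form. It is therefore the form of Corollary 6.4 with $n=k+1$. ∎

**Remark 6.6.** For quadratic $f_l$, the operator $I-T$ in Corollary 6.5 is the gradient of a convex quadratic, and the order $N^{-2}$ is attainable [20]. The same is true for $T=\operatorname{prox}_{\varphi_1}\operatorname{prox}_{\varphi_2}\operatorname{prox}_{\varphi_1}$, whose exponent is $5/3$ by Corollary 6.4. Step 2 of the proof of Theorem 5.1 explains the gap. A nonquadratic function that is visited at distant points can behave like several unrelated functions.

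## 7 Conclusions

For every admissible scheme with fixed parameters, the best worst-case residual order obtainable from evaluations of its map in an infinite-dimensional Hilbert space is $N^{-\gamma}$. A strongly convergent deterministic method attains it, and randomization does not improve it. The exponent depends only on the angle of the coefficient matrix after equivalent stages have been merged.

For the SP-forward–backward map of [25] with fixed parameters, the stages merge into two classes, and the order $N^{-2}$ is attainable for all relaxation parameters in $(0,1]$. This is the same order as for a single forward–backward step. The statement concerns Algorithm 2; we make no claim about the rate of the inertial rule used in [25]. With three different smooth terms, or with repeated local gradient steps on several functions, the stages do not merge, and Corollaries 6.3 and 6.5 give exponents below $2$.

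Our constants are large and are not meant for computation. Sharp constants, and schemes whose stepsizes come from a linesearch, are not treated here.
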